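# When Can Introspection Be Left Out of an Interpolant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of multi-agent epistemic logic is *agent-alternating* if no modality lies in the immediate scope of a modality for the same agent. Ding, Holliday, and Zhang determined when introspection axioms yield new alternating theorems in the modal logic cube. For twelve of its fifteen logics, their results and ordinary Craig interpolation give every provable implication between alternating formulas an alternating interpolant. We show how badly this can fail for the other three, with a fixed finite set of at least two agents. In $\mathsf{T}$ and $\mathsf{S4}$, alternating interpolants need not exist, but their existence is decidable. With three or more agents, the problem is not primitive recursive for $\mathsf{S4}$, and it is undecidable for $\mathsf{B}=\mathsf{KTB}$. In these two cases the modal depth needed for an alternating interpolant has no primitive recursive bound and no computable bound, respectively, even for implications of modal depth at most nine.

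## 1 Introduction

Much multi-agent reasoning involves formulas such as $\Box_a\Box_b\Box_a p$, in which agents think about one another, and no formulas such as $\Box_a\Box_a p$, in which an agent thinks directly about herself. Ding, Holliday, and Zhang [3] study the resulting *agent-alternating* fragment, and they establish two senses in which introspection is dispensable. First, adding $\mathsf{4}$ and $\mathsf{5}$, or the symmetry axiom, to $\mathsf{K}$ or $\mathsf{KD}$ yields no new alternating theorems. Second, given $\mathsf{4}$ and $\mathsf{5}$, every formula has an alternating equivalent of no greater modal depth. Both results have precursors in [5, 10].

These results suggest that an inference between alternating statements can always be explained in alternating terms. A standard explanation of an inference is a *Craig interpolant*: a statement in the shared vocabulary that follows from the premise and implies the conclusion. The suggestion is correct for twelve of the fifteen logics in the modal logic cube. The exceptions are $\mathsf{T}$, $\mathsf{S4}$, and $\mathsf{B}$, the logics of knowledge without full introspection.

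**An inference that passes through introspection.** The following alternating formula is a theorem of $\mathsf{T}$:
$$\Diamond_a\big(q\wedge\Box_b(q\to\Box_a p)\big)\ \to\ \Diamond_a\big(q'\to\Diamond_b(q'\wedge\Box_a p)\big).\tag{1}$$
The premise implies $\Diamond_a\Box_a p$, which implies the conclusion. This interpolant says that $a$ considers it possible that she knows $p$. We will see that no alternating interpolant exists, even in $\mathsf{S4}$.

One might still hope to extend the results of [3] case by case, with a test for whether a given inference has an alternating interpolant and a bound on its depth. Our main results limit any such extension. With three or more agents, there is no primitive recursive test or bound for $\mathsf{S4}$, and no computable test or bound for $\mathsf{B}$.

Interpolant existence has been studied for many logics that lack interpolation. The survey [9] lists elementary upper bounds for propositional modal logics such as $\mathsf{K4.3}$ and weak $\mathsf{K4}$. Closest to our work are two undecidability theorems. Wolter and Zakharyaschev [15] treat two-variable logic with equality and two equivalence relations. Kuijer, Tan, Wolter, and Zakharyaschev [8] treat counting-free separators for graded modal logic with converse and nominals. Our lower bounds need no equality, counting, or nominals. They concern the basic multi-agent language, and logics that do have Craig interpolation.

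In § 2 we define the problem, state the classification, and settle the easy cases. In § 3 we prove undecidability for $\mathsf{B}$. In § 4 we give decision procedures for $\mathsf{T}$ and $\mathsf{S4}$, and in § 5 we prove the lower bound for $\mathsf{S4}$. We list open questions in § 6. Two routine machine simulations are in Appendix A.

## 2 Agent-Alternating Interpolants

Throughout, $A$ is a fixed finite set of at least two agents. Formulas are built from proposition letters and $\top$ using $\neg$, $\wedge$, and $\Box_x$ for $x\in A$. The *cube* consists of the multi-agent logics
$$\mathsf{K},\mathsf{K4},\mathsf{K5},\mathsf{K45},\mathsf{KB},\quad \mathsf{KD},\mathsf{KD4},\mathsf{KD5},\mathsf{KD45},\mathsf{KDB},\quad \mathsf{KB5},\mathsf{T},\mathsf{S4},\mathsf{B},\mathsf{S5}.$$
Each is canonical for its usual frame class and, by filtration, decidable in elementary time. See [2] for these methods.

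**Definition 2.1.** Let $\sigma$ be a finite set of letters. By simultaneous induction, $\mathcal L_{-x}(\sigma)$ consists of the Boolean combinations of $\top$, letters in $\sigma$, and formulas $\Box_y\chi$ with $y\ne x$ and $\chi\in\mathcal L_{-y}(\sigma)$. Allowing every $y\in A$ in the outermost layer gives the set $\mathcal L_{alt}(\sigma)$ of *alternating* formulas.

**Definition 2.2.** Formulas $\varphi,\psi$ are *$\sigma$-separable* in $\mathsf L$ if $\varphi\to\chi$ and $\psi\to\neg\chi$ are in $\mathsf L$ for some $\chi\in\mathcal L_{alt}(\sigma)$. An *alternating interpolant* for $\varphi\to\psi$ is such a $\chi$ for the pair $\varphi,\neg\psi$, where $\sigma$ is the set of their common letters. The problem $\mathrm{AI}(\mathsf L)$ asks, given alternating $\varphi$ and $\psi$, whether $\varphi\to\psi$ has an alternating interpolant in $\mathsf L$.

To refute separability we use the bisimulations of [3, § 3], inside a single model. Let $Z_x$, for $x\in A$, be symmetric relations on worlds. Two worlds *match on $y$* if each $y$-successor of either is $Z_y$-related to a $y$-successor of the other. The relations form an *alternating bisimulation* if $Z_x$-related worlds always agree on $\sigma$ and match on every $y\neq x$. Induction on formulas gives the following form of [3, Lemma 3.3].

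**Lemma 2.3.** *Given an alternating bisimulation, worlds that agree on $\sigma$ and match on every agent agree on $\mathcal L_{alt}(\sigma)$.*

To establish separability we use the canonical model. The *$x$-view* of a world $w$ is
$$V_x(w)=\{\chi\in\mathcal L_{-x}(\sigma)\mid \Diamond_x\chi\in w\}.$$
Write $w\approx_x w'$ if $w$ and $w'$ agree on $\mathcal L_{-x}(\sigma)$. Equivalently, they agree on $\sigma$ and have the same $y$-view for all $y\neq x$. The next lemma adapts the standard criterion in [9, § 3.1].

**Lemma 2.4.** *The following hold in the canonical model of a logic $\mathsf L$ in the cube.*

1. *If $\varphi,\psi$ are not $\sigma$-separable, some worlds $r\ni\varphi$ and $r'\ni\psi$ agree on $\mathcal L_{alt}(\sigma)$.*
2. *(Copying.) If $V_x(w)\subseteq V_x(w')$ and $wR_xv$, then $w'R_xv'$ for some $v'\approx_xv$. When $\mathsf L\supseteq\mathsf T$, this applies to $v=w$.*

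*Proof.* (1) The consequences of $\varphi$ in $\mathcal L_{alt}(\sigma)$ are jointly consistent with $\psi$, so together with $\psi$ they extend to a world $r'$. Then $\{\varphi\}\cup(r'\cap\mathcal L_{alt}(\sigma))$ is consistent and extends to $r$.

(2) Every finite conjunction from $v\cap\mathcal L_{-x}(\sigma)$ belongs to $V_x(w')$. Hence this set is consistent with $\{\chi\mid\Box_x\chi\in w'\}$. ∎

In the lower bounds we may start from arbitrary formulas, since private letters can make them alternate.

**Lemma 2.5.** *Let $\mathsf L$ be $\mathsf{S4}$ or $\mathsf B$. From $\varphi,\psi$ with letters in $\sigma$ and modal depth at most $d$, one can compute in exponential time alternating $\varphi^*,\psi^*$ of depth at most $2d+1$ such that $\varphi^*\to\neg\psi^*$ has an alternating interpolant iff $\varphi,\psi$ are $\sigma$-separable.*

*Proof.* Give each subformula $\chi$ of $\varphi$ a fresh letter $q_\chi$ and a one-step definition, such as $q_p\leftrightarrow p$, $q_{\neg\chi}\leftrightarrow\neg q_\chi$, or $q_{\Box_x\chi}\leftrightarrow\Box_xq_\chi$. Let $\varphi^*$ be the conjunction of $q_\varphi$, the formulas $p\to p$ for $p\in\sigma$, and all *alternating* formulas $\Box_{x_1}\cdots\Box_{x_n}\eta$ with $0\le n\le 2d$ and $\eta$ a definition.

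In a reflexive model, a path of length at most $d$ can be padded with loops to an alternating path of length at most $2d$ that does not end with a step of a specified agent. So $\varphi^*$ enforces every definition within distance $d$, and $\varphi^*\to\varphi$ is a theorem. Conversely, substituting $\chi$ for each $q_\chi$ turns $\varphi^*$ into an equivalent of $\varphi$. Thus $\varphi$ and $\varphi^*$ have the same consequences in the letters $\sigma$. Define $\psi^*$ likewise, with different fresh letters. ∎

The classification is as follows.

**Theorem 2.6.**

1. *In each logic of the cube other than $\mathsf T$, $\mathsf{S4}$, and $\mathsf B$, every provable implication between alternating formulas has an alternating interpolant.*
2. *This fails in $\mathsf T$ and $\mathsf{S4}$. However, $\mathrm{AI}(\mathsf T)$ is decidable in doubly exponential time, and $\mathrm{AI}(\mathsf{S4})$ is decidable.*
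3. *If $|A|\ge3$, then $\mathrm{AI}(\mathsf{S4})$ is not primitive recursive.*
4. *If $|A|\ge 3$, then $\mathrm{AI}(\mathsf B)$ is $\Sigma^0_1$-complete, hence undecidable.*

*The lower bounds hold already for provable implications of modal depth at most $9$.*

*Proof.* Parts 1 and 2 are Propositions 2.8, 2.9, 4.1, and 4.2. For parts 3 and 4, apply Lemma 2.5 to Propositions 5.2 and 3.2, which reduce from the problems in Lemmas 5.1 and 3.1. Searching through candidate interpolants shows that $\mathrm{AI}(\mathsf B)$ is $\Sigma^0_1$. Unprovable implications have no interpolants and can be recognized in elementary time, so excluding them does not affect the lower bounds. ∎

**Corollary 2.7.** *Let $|A|\geq 3$, and consider alternating implications of depth at most $9$ that have an alternating interpolant. The least depth of such an interpolant has no primitive recursive bound in the length of the implication for $\mathsf{S4}$, and no computable bound for $\mathsf B$.*

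*Proof.* Up to equivalence, the formulas of $\mathcal L_{alt}(\sigma)$ up to a given depth can be listed primitive recursively. A bound would let us test all candidates. ∎

**Proposition 2.8 (Twelve logics).** *Part 1 of Theorem 2.6 holds.*

*Proof.* Every logic in the cube has Craig interpolation, by a standard product argument (cf. [11]). Suppose that $\varphi\to\psi$ has no interpolant. As in Lemma 2.4, some canonical worlds $r\ni\varphi$ and $r'\ni\neg\psi$ agree on all formulas in the common letters, and such agreement is an ordinary bisimulation $Z$ for those letters. Make $Z$ a model with componentwise relations, evaluating the letters of $\varphi$ in the first coordinate and the others in the second. The frame conditions are inherited, since each is seriality or a universal Horn condition. The world $(r,r')$ refutes $\varphi\to\psi$.

In $\mathsf{K45}$, every formula has an alternating equivalent in the same letters [10; 3, Appendix B]. This settles $\mathsf{K45}$, $\mathsf{KD45}$, $\mathsf{KB5}$, and $\mathsf{S5}$. Each of the other eight logics has the same alternating theorems as $\mathsf{K45}$ or $\mathsf{KD45}$ [3, Theorem 3.6]. ∎

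**Proposition 2.9 (Failure of interpolation).** *Implication (1) has no alternating interpolant in $\mathsf{S4}$, and hence none in $\mathsf T$.*

*Proof.* Take four worlds $r,r',v,v'$. Make $p$ true exactly at $v,v'$, make $q$ true exactly at $v$, and make $q'$ true exactly at $r',v'$. Let $R_a$ be the reflexive closure of $\{(r,v),(r',v'),(v',r')\}$, and let the other relations be universal. In this $\mathsf{S4}$ model the premise holds at $r$ and the conclusion fails at $r'$.

Let $Z_a$ be the equivalence relation with classes $\{r,r'\}$ and $\{v,v'\}$, and let every other $Z_x$ be the identity. By Lemma 2.3, $r$ and $r'$ agree on $\mathcal L_{alt}(\{p\})$. ∎

**Notation 2.10.** In §§ 3 and 5, $a,b,c$ are distinct agents, $g$ ranges over $\{a,b\}$, and $\bar g$ is the other member of that set.

## 3 Undecidability for $\mathsf B$

Copying an alternating path preserves the views that look forward along it, but not those that look backward. With symmetry, we can copy the new path again in the opposite direction. We use this to make a Turing machine sweep back and forth over its tape. The $c$-view survives each copying step and carries the machine's rules.

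Let $D$ be a finite set with distinct elements $s,h$, and let $f:D^2\to D$. Following the pattern of the boustrophedon transform [12], define a triangular array by
$$E(t,0)=s,\qquad E(t,i)=f\big(E(t,i-1),E(t-1,t-i)\big)\quad(1\le i\le t).$$

**Lemma 3.1.** *It is $\Sigma^0_1$-hard to decide, given $(D,s,h,f)$, whether $h$ occurs in $E$.*

The proof is in Appendix A.

**Proposition 3.2.** *If $|A|\ge3$, one can compute from $(D,s,h,f)$ a set $\sigma$ and formulas $\varphi,\psi$ in these letters, of depth at most $4$, that are $\sigma$-separable in $\mathsf B$ iff $h$ occurs in $E$.*

We give the formulas and then prove the two directions as Lemmas 3.3 and 3.4.

A *label* is an element of $D\times\mathbb Z_4\times\{0,1,2\}^2$. Its coordinates are its *value*, *phase*, *left index*, and *right index*. Put
$$\ell(t,i)=\big(E(t,i),\ t\bmod 4,\ \min(i,2),\ \min(t-i,2)\big).$$
Labels $\lambda=(d,n,j,k)$ and $\mu=(d',n',j',k')$ form a *rule pair* $(\lambda,\mu)$ if $j\ge1$, $n=n'+1$, and $k=\min(j'+1,2)$. Define
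$$\lambda*\mu=(f(d,d'),n,2,j'),\qquad \mu^+=(f(s,d'),n'+1,1,j').$$
For $\epsilon\in\{0,1\}$, let $\Lambda_\epsilon$ consist of the labels $\mu$ with $k'=0$ and $n'+1\equiv\epsilon\pmod 2$. The recurrence now reads as follows.

- **(E1)** For $t\ge1$, we have $\ell(t-1,t-1)\in\Lambda_{t\bmod2}$ and $\ell(t,1)=\ell(t-1,t-1)^+$.
- **(E2)** For $2\le i\le t$, the labels $\ell(t,i-1)$ and $\ell(t-1,t-i)$ form a rule pair with product $\ell(t,i)$.

Let $\sigma$ consist of a letter $p_{g,\lambda}$ for each $g$ and each label $\lambda$, and write $[g:\lambda]$ for $\Diamond_gp_{g,\lambda}$. Let $\theta$ be the conjunction, for both $g$, of
$$[\bar g:\mu]\wedge\Diamond_g[\bar g:\lambda]\to[g:\lambda*\mu]\qquad\text{for all rule pairs }(\lambda,\mu),$$
and of $\neg[g:\lambda]$ for all $\lambda$ with value $h$. Note that $\theta\in\mathcal L_{-c}(\sigma)$.

Let $g_t=a$ if $t\equiv0,1\pmod4$, and let $g_t=b$ otherwise. Put
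$$\alpha_\epsilon=\Box_c\theta\ \wedge\bigwedge_{t\ge0,\ t\equiv\epsilon\ (\mathrm{mod}\ 2)}[g_t:\ell(t,0)]\ \wedge\ \bigwedge_g\bigwedge_{\mu\in\Lambda_\epsilon}\Box_g\big([\bar g:\mu]\to[g:\mu^+]\big).$$
The middle conjunction is finite, since all its conjuncts occur with $t\le5$. Finally, put
$$\varphi=\Diamond_a\alpha_0,\qquad\psi=\Box_a\big([b:\ell(2,0)]\to\alpha_1\big).$$

**Lemma 3.3.** *If $\varphi,\psi$ are not $\sigma$-separable, then $h$ does not occur in $E$.*

*Proof.* Take $r,r'$ as in Lemma 2.4. Choose an $a$-successor $P_0$ of $r$ satisfying $\alpha_0$, and copy it to an $a$-successor $P_1\approx_aP_0$ of $r'$. The two worlds have the same $b$-view, so $P_1\models\alpha_1$.

Call a world *good* if it satisfies $\Box_c\theta$. Good worlds satisfy $\theta$, and $\approx_a$ and $\approx_b$ preserve goodness. A $g$-view *carries* $\lambda$ if it contains $p_{g,\lambda}$. For a $g$-view $u$ and a $\bar g$-view $v$, write:

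- $u\sim v$ if some good world has these two views;
- $u\rightsquigarrow v$ if some world with $g$-view $u$ has a good $g$-successor with $\bar g$-view $v$.

By copying, "some" can be replaced by "every" in the second clause. By reflexivity, $u\sim v$ implies both $u\rightsquigarrow v$ and $v\rightsquigarrow u$.

The basic step is this. Suppose that a good world $w$ has $g$-view $u$ and $\bar g$-view $u'$, and that $u\rightsquigarrow v$. Choose a good $g$-successor $w'$ of $w$ with $\bar g$-view $v$, and let $v'=V_g(w')$. Then $v'\sim v$, and symmetry gives $v'\rightsquigarrow u'$. Moreover:

- if $u'$ carries $\lambda$ and $v$ carries $\mu$, for a rule pair $(\lambda,\mu)$, then $v'$ carries $\lambda*\mu$, since $w'\models\theta$;
- if $w=P_\epsilon$ and $v$ carries $\mu\in\Lambda_\epsilon$, then $v'$ carries $\mu^+$.

For $t\ge-1$ put $U(t,0)=V_{g_t}(P_{t\bmod2})$. This view carries $\ell(t,0)$ when $t\ge0$. We construct views $U(t,i)$ carrying $\ell(t,i)$, for $1\le i\le t$, such that
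$$U(t,i)\sim U(t-1,t-i),\qquad U(t,i)\rightsquigarrow U(t,i-1).$$

Suppose that row $t-1$ has been constructed. Then $U(t-1,t-1)\sim U(t-2,0)$. For $t=1$ this is witnessed by $P_0$, since $V_b(P_1)=V_b(P_0)$. The world $P_{t\bmod 2}$ has the views $U(t-2,0)$ and $U(t,0)$. Applying the basic step there with $v=U(t-1,t-1)$ gives $U(t,1)$, by (E1). For $1\le i<t$ we have
$$U(t,i)\sim U(t-1,t-i)\rightsquigarrow U(t-1,t-i-1),$$
so the basic step gives $U(t,i+1)$, by (E2).

Every $\ell(t,i)$ is thus carried by a view of a good world. By $\theta$, none has value $h$. ∎

**Lemma 3.4.** *If $h$ does not occur in $E$, then $\varphi,\psi$ are not $\sigma$-separable.*

*Proof.* We turn the triangle into a model.

*The vertices.* These are the pairs $(t,i)$ with $0\le i\le t$, subject to identifications on the border. Writing $z_t=(t,0)$, we identify $z_t$ with $z_{t+4}$, and $z_2$ with $z_3$. We also write $z_{-1}=z_3$. A vertex *carries* the labels $\ell(t,i)$ of all pairs that represent it. The *sort* of $(t,i)$ is $g_t$ for even $i$ and $\bar g_t$ for odd $i$.

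A non-border vertex $(t,i)$ has *parent* $(t-1,t-i)$, *child* $(t+1,t+1-i)$, and *predecessor* $(t,i-1)$. The *links* are the unordered pairs consisting of a non-border vertex and its parent, together with $\{z_0,z_2\}$ and $\{z_1,z_3\}$. Checking the four residues of $t$ shows that each link has one vertex of each sort. Let $S(u)$ consist of the vertices linked to $u$ and, if $u$ is not on the border, its predecessor.

*Claim 1. If $u'$ is linked to $u$ and $v\in S(u)$, then $u'\in S(v')$ for some $v'$ linked to $v$.*

If $v$ is linked to $u$, take $v'=u$. Otherwise $u=(t,i)$ and $v=(t,i-1)$. If $u'$ is the child of $u$, take $v'=(t+1,t+2-i)$. If it is the parent, take $v'=(t-1,t-i+1)$ when $i\ge2$, and $v'=z_{t-2}$ when $i=1$.

*Claim 2. If $(\lambda,\mu)$ is a rule pair, a member of $S(u)$ carries $\lambda$, and a vertex linked to $u$ carries $\mu$, then $u$ carries $\lambda*\mu$.*

Both indices of $\lambda$ are positive, so $\lambda$ is carried neither by a border vertex nor by a vertex $(t,t)$. Hence $u$ is not on the border, say $u=(t,i)$. The phase of $\lambda$ is $t-1$, $t$, or $t+1$, so $\mu$ cannot be the child's label, whose phase is $t+1$. Thus the parent carries $\mu$.

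If $i<t$, the phases force $\lambda=\ell(t,i-1)$, and (E2) applies. If $i=t$, then $\mu$ has value $s$ and left index $0$, so $\lambda$ has right index $1$. The child $(t+1,1)$ has right index $1$ only when $t=1$. In that case its phase is $2$, whereas every label on the parent $z_0$ has phase $0$. So $\lambda=\ell(t,t-1)$, and $\lambda*\mu=\ell(t,t)$. This proves the claim.

*The model.* Take one *ordinary* world for each link, an extra copy $P_0$ of $\{z_0,z_2\}$, and an extra copy $P_1$ of $\{z_1,z_3\}$. These are the *link worlds*. Write $w_g$ for the vertex of sort $g$ of a link world $w$. Add three worlds $r,r',o$, and a *marker* $m_{g,\lambda}$ for each $g$ and each $\lambda$ whose value is not $h$. Each $p_{g,\lambda}$ is true exactly at its marker, if it has one, and is otherwise false everywhere.

Link worlds $w,w'$ are *$g$-compatible* if $w'_{\bar g}\in S(w_g)$ and $w_{\bar g}\in S(w'_g)$. Let $R_g$ be the least reflexive symmetric relation joining:

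- any two $g$-compatible ordinary worlds;
- $P_\epsilon$ and each $g$-compatible ordinary $w$ such that $w_g$ carries $\mu^+$ whenever $w_{\bar g}$ carries $\mu\in\Lambda_\epsilon$;
- a link world $w$ and $m_{g,\lambda}$, whenever $w_g$ carries $\lambda$;
- for $g=a$: $r$ and $P_0$; $r'$ and $P_1$; $o$ and each link world whose $a$-vertex is $z_0$ or $z_1$;
- for $g=b$: any two of $r,r',o$.

The relations of all other agents, including $c$, are universal. This is a $\mathsf B$ model.

*Claim 3. For every link world $w$, the $\bar g$-vertices of the link worlds in $R_g(w)$ are exactly the members of $S(w_g)$.*

One inclusion is immediate. For the other, let $v\in S(w_g)$. If $w$ is ordinary, use Claim 1. If $w=P_\epsilon$, then $v$ is linked to the border vertex $w_g$. The ordinary world $\{w_g,v\}$ is then a successor of $w$, unless $v$ carries a label in $\Lambda_\epsilon$. In that case $v=(t-1,t-1)$ for some $t\geq1$ of parity $\epsilon$, and $w_g=z_{t-2}$ and $w_{\bar g}=z_t$. The ordinary world $\{v,(t,1)\}$ is a successor by (E1). This proves the claim.

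*Truth of the formulas.* A link world $w$ satisfies $[g:\lambda]$ iff $w_g$ carries $\lambda$. By Claim 3, it satisfies $\Diamond_g[\bar g:\lambda]$ iff a member of $S(w_g)$ carries $\lambda$. So Claim 2 gives $\theta$ at link worlds. The worlds $r,r',o$ satisfy no formula $[g:\lambda]$. At a marker, the antecedent of a rule could hold only with $\lambda=\mu$, which the phases exclude. Thus $\theta$ holds everywhere.

The last conjunct of $\alpha_\epsilon$ holds at $P_\epsilon$ by construction, provided that its loops cause no violation. The only border label with right index $0$ is $\ell(0,0)\in\Lambda_1$. It is carried by $z_0$, which is not a vertex of $P_1$. So $P_\epsilon\models\alpha_\epsilon$ for both $\epsilon$, and hence $r\models\varphi$ and $r'\models\psi$.

*The bisimulation.* Let each $Z_x$ contain the identity. In addition, let $Z_g$ relate link worlds with the same $\bar g$-vertex, and let $Z_a$ relate $r,r',o$ to one another.

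Link worlds with the same $g$-vertex match on $g$. Their successors among link worlds match by Claim 3, they see the same markers, and $o$ answers a move to $r$, $r'$, or $o$. The worlds $r,r',o$ have the same $b$-successors. Any two worlds match on an agent with a universal relation. So this is an alternating bisimulation.

Finally, $r$ and $r'$ also match on $a$, since $z_2=z_3$ gives $P_0\,Z_a\,P_1$. Lemma 2.3 rules out a separator. ∎

## 4 Decidability for $\mathsf T$ and $\mathsf{S4}$

We refine the method of eliminating sets of types, used for interpolant existence in [7, 8]. Fix $\varphi,\psi$, let $\sigma$ be their common letters, and let $\Sigma$ be the set of their subformulas. We decide whether they are $\sigma$-separable.

A *type* is a subset $t$ of $\Sigma$ that respects the Boolean connectives and contains $\chi$ whenever it contains some $\Box_x\chi$. Write $t\lhd_xt'$ if $\Box_x\chi\in t$ always implies $\chi\in t'$ (for $\mathsf T$), or always implies $\Box_x\chi\in t'$ (for $\mathsf{S4}$).

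A *record* is a pair $(t,s)$, where $s=(s_x)_{x\in A}$ and each $s_x$ is a nonempty list of sets of types whose last entry contains $t$. Two records are *$x$-alike* if their types agree on $\sigma$ and their lists agree for all agents other than $x$. A set of records is *rooted* if it contains some $(t,s)$ and $(t',s)$ with $\varphi\in t$, $\psi\in t'$, and $t\cap\sigma=t'\cap\sigma$.

For an $x$-view $v$ in the canonical model, let $Y_x(v)$ be the set of types of worlds with that $x$-view.

**Proposition 4.1.** *$\mathrm{AI}(\mathsf T)$ is decidable in doubly exponential time.*

*Proof.* Use only lists of length one, identified with their entries. Relative to a set $H$ of records, call a record $d$ *$x$-admissible for $Y$* if, for each $t_0\in Y$, some $(t',s')\in H$ is $x$-alike to $d$ and has $t_0\lhd_xt'$. Call $H$ *closed* if, for all $d=(t,s)\in H$ and $x\in A$:

- $d$ is $x$-admissible for $s_x$;
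- for each $\Box_x\chi\in\Sigma\setminus t$, some $(t',s')\in H$ is $x$-admissible for $s_x$ and has $t\lhd_xt'$ and $\chi\notin t'$.

We claim that $\varphi,\psi$ are inseparable iff some closed set is rooted. If they are inseparable, assign to each canonical world $w$ its type and the sets $Y_x(V_x(w))$. By Lemma 2.4, these records form a closed rooted set.

Conversely, make a closed rooted $H$ into a model. The valuation is given by the types, and $(t,s)R_x(t',s')$ iff $t\lhd_xt'$ and $(t',s')$ is $x$-admissible for $s_x$. The first closure condition gives reflexivity. With the second, induction shows that each record satisfies exactly the members of $\Sigma$ in its type. Let $Z_x$ be $x$-alikeness. Since $x$-admissibility is invariant under $Z_x$, records with the same $s_x$ match on $x$. Lemma 2.3 gives inseparability.

There are doubly exponentially many records. Repeatedly deleting those that violate a condition computes the greatest closed set. ∎

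For $\mathsf{S4}$, views shrink along $R_x$, and a list describes a chain of views. The chains are unbounded, so we obtain termination from a well-quasi-order, as in the analysis of lossy channels [1].

**Proposition 4.2.** *$\mathrm{AI}(\mathsf{S4})$ is decidable.*

*Proof.* Now allow arbitrary records. Let $\Phi(H)$ consist of those $d=(t,s)\in H$ that satisfy the following for all $x$.

- **(C1)** For each $\Box_x\chi\in\Sigma\setminus t$, some $(t',s')\in H$ has $t\lhd_xt'$, $\chi\notin t'$, and $s'_x=s_xY$ for some entry $Y$.
- **(C2)** For each nonempty prefix $\pi$ of $s_x$ and each $t_0$ in its last entry, some $(t',s')\in H$ is $x$-alike to $d$ and has $t_0\lhd_xt'$ and $s'_x=\pi Y$ for some entry $Y$.

We claim that $\varphi,\psi$ are inseparable iff some rooted $H$ satisfies $\Phi(H)=H$.

Suppose that they are inseparable. For each canonical world $w$, put into $H$ all records with the type of $w$ in which each $s_x$ has the form $Y_x(v_1)\cdots Y_x(v_n)$, for $x$-views $v_1\supseteq\dots\supseteq v_n=V_x(w)$. This set is rooted by Lemma 2.4. It satisfies (C1) because $wR_xw'$ implies $V_x(w')\subseteq V_x(w)$. For (C2), the type $t_0$ belongs to a world $w_0$ whose $x$-view is the view $v_j\supseteq V_x(w)$ at the end of $\pi$. Copying gives an $x$-successor $w'\approx_xw$ of $w_0$, which supplies the required record.

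Conversely, given $H$, put $(t,s)R_x(t',s')$ iff $t\lhd_xt'$ and $s_x$ is a prefix of $s'_x$. These relations are preorders. By (C1), each record satisfies exactly the members of $\Sigma$ in its type. Let $Z_x$ be $x$-alikeness. Suppose that $d$ and $d_0$ have the same $x$-list $\pi$, and that $dR_xd'$. Applying (C2) to $d'$, $\pi$, and the type of $d_0$ gives an $x$-successor of $d_0$ that is $x$-alike to $d'$. So $d$ and $d_0$ match on $x$, and Lemma 2.3 gives inseparability.

It remains to compute the greatest fixed point of the monotone operator $\Phi$. Put $(t,s)\preceq(t,\hat s)$ if each $s_x$ is a subsequence of $\hat s_x$ with the same last entry. By Higman's lemma [6], this is a well-quasi-order.

If $H$ is downward closed, so is $\Phi(H)$. Indeed, let $(t,s)\preceq(t,\hat s)\in\Phi(H)$. For (C1), shorten the list $\hat s_xY$ of a witness to $s_xY$. For (C2), a prefix $\pi$ of $s_x$ is a subsequence of some prefix $\hat\pi$ of $\hat s_x$ with the same last entry. Take a witness for $\hat\pi$, shorten $\hat\pi Y$ to $\pi Y$, and shorten each other $\hat s_y$ to $s_y$.

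Start from the set $H_0$ of all records. The sets $H_{n+1}=\Phi(H_n)$ form a decreasing sequence of downward closed sets, which must stabilize. For each type $t$, the tuples $s$ with $(t,s)\in H_n$ are effectively first-order definable in the structure of finite lists with the prefix order and the operations of appending an entry. This structure has a decidable theory [13]. We can therefore detect stabilization and test whether the limit is rooted. ∎

## 5 How hard is the problem for $\mathsf{S4}$?

Condition (C2) resembles a move on a stack that may lose a top segment. We now show that formulas can exploit this.

A *cutting machine* has disjoint finite sets of states $Q_a,Q_b$, an initial state $q_0\in Q_a$, a final state $q_f$, and a partial function $\delta$ taking pairs in $Q_g^2$ to $Q_{\bar g}$. A *configuration* is a triple $(q,u_a,u_b)$ with $u_g\in Q_g^*$. Initially the state is $q_0$ and both stacks are empty.

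In state $q\in Q_g$, a *move* chooses a prefix $us$ of $u_gq$ such that $\delta(q,s)$ is defined, replaces $u_g$ by $us$, and enters the state $\delta(q,s)$. We say that the move *reads* $s$. We require:

> **(†)** If $q''=\delta(\delta(q,s),s')$, then $\delta(q'',s)$ is undefined.

**Lemma 5.1.** *Reachability of the final state in cutting machines is not primitive recursive.*

The proof is in Appendix A. It reduces from lossy channel systems, which were used for modal lower bounds in [4].

**Proposition 5.2.** *If $|A|\ge3$, one can compute from a cutting machine, in polynomial time, a set $\sigma$ and formulas $\varphi,\psi$ in these letters, of depth at most $4$, that are $\sigma$-separable in $\mathsf{S4}$ iff $q_f$ is reachable.*

Again we give the formulas and prove the two directions separately. Let $\sigma$ consist of $k$, $m$, and a letter $p_q$ for each state. For $q,s\in Q_g$ put
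$$G=\Diamond_cm,\qquad K_g=\Diamond_gk,\qquad\langle q\rangle=\neg K_{\bar g}\wedge\Diamond_{\bar g}p_q,$$
$$\mathit{Push}_g=\Box_g\bigwedge_{q\in Q_g}\big(G\wedge\langle q\rangle\to K_g\big),\qquad \mathit{Read}_s=\Box_g\bigwedge_{q:\ \delta(q,s)\text{ defined}}\big(G\wedge\langle q\rangle\to\langle\delta(q,s)\rangle\big),$$
$$\Theta=\neg\langle q_f\rangle\wedge\bigwedge_g\bigwedge_{s\in Q_g}\big(\langle s\rangle\wedge K_g\to \mathit{Read}_s\big).$$
The formulas are
$$\varphi=\Diamond_b\big(G\wedge\langle q_0\rangle\wedge \mathit{Push}_a\big),\qquad\psi=\mathit{Push}_b\wedge\Box_b\big(G\wedge K_a\to\Box_c\Theta\big).$$

**Lemma 5.3.** *If $\varphi,\psi$ are not $\sigma$-separable, then $q_f$ is unreachable.*

*Proof.* Take $r,r'$ as in Lemma 2.4, and a $b$-successor $w_0$ of $r$ witnessing $\varphi$. By reflexivity, $w_0\models K_a$. Copying gives a $b$-successor $P\approx_bw_0$ of $r'$, so $P\models\Box_c\Theta$.

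Call $w$ *good* if $V_c(w)=V_c(P)$. Then $w_0$ is good, good worlds satisfy $G$, and $\approx_a$ and $\approx_b$ preserve goodness. By copying, each good $w$ has a *twin* $w^*\approx_cw$ among the $c$-successors of $P$. The twin satisfies $\Theta$.

We show that for each reachable $(q,u_a,u_b)$ there is a good $w\models\langle q\rangle$ with the following property. For each $g$, writing $u_g=s_1\cdots s_n$, there are worlds $w^g_0,\dots,w^g_n$ satisfying $\mathit{Push}_g$ such that
$$V_g(w^g_0)\supseteq\dots\supseteq V_g(w^g_n)\supseteq V_g(w),$$
and each $w^g_i$ with $i\geq 1$ is good and satisfies $\langle s_i\rangle\wedge K_g$.

Initially take $w=w^a_0=w_0$ and $w^b_0=r'$. For a move from $q\in Q_g$, copy $w$ to a $g$-successor $w^g_{n+1}\approx_gw$ of $w^g_n$. This world is good and satisfies $\langle q\rangle$, hence $K_g$. By transitivity it satisfies $\mathit{Push}_g$. The chain now represents $u_gq$, with $s_{n+1}=q$.

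Suppose that the move keeps $s_1\cdots s_i$. The twin of $w^g_i$ satisfies $\mathit{Read}_{s_i}$, and its $g$-view is $V_g(w^g_i)\supseteq V_g(w^g_{n+1})$. It therefore has a $g$-successor $w'\approx_gw^g_{n+1}$. This world is good and satisfies $\langle q\rangle$, hence $\langle\delta(q,s_i)\rangle$. Also $V_g(w')\subseteq V_g(w^g_i)$ and $V_{\bar g}(w')=V_{\bar g}(w)$. This completes the induction.

No good world satisfies $\langle q_f\rangle$, because its twin would too. ∎

**Lemma 5.4.** *If $q_f$ is unreachable, then $\varphi,\psi$ are not $\sigma$-separable.*

*Proof.* In this proof, all configurations are reachable ones.

*The vertices.* There are three kinds of vertices of sort $g$:

- a *stack vertex* for each word in $Q_g^*$, the two empty words $\varepsilon_a,\varepsilon_b$ being distinct;
- a *signal* $[C]=(u_g,q)$ for each configuration $C=(q,u_a,u_b)$ with $q\in Q_{\bar g}$;
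- a *blank* $\beta(v)$ for each stack vertex or signal $v$ of sort $\bar g$, and one further blank $\beta_g$.

For a blank $v$ of sort $\bar g$, put $\beta(v)=\beta_g$. Each *link* joins vertices of opposite sorts, and there are three kinds:

- *blank links* $\{v,\beta(v)\}$, for every vertex $v$;
- *push links* $\{[C],u_gq\}$, for every $C=(q,u_a,u_b)$ with $q\in Q_g$;
- *move links* $\{[C],[C']\}$, for every move from $C$ to $C'$.

Let $S(z)$ consist of the blanks of the opposite sort and the vertices linked to $z$. If $z$ is a stack vertex, include also every vertex linked to a stack vertex $u$ or a signal $(u,q)$ of the same sort as $z$, where $z$ is a prefix of $u$.

Let $M(z)$ be $\{k\}\cup\{p_q\mid q\in Q_{\bar g}\}$ for a stack vertex of sort $g$, let it be $\{p_q\}$ for a signal $(u,q)$, and let it be empty for a blank. For vertices of the same sort, put $z'\le z$ if $S(z')\subseteq S(z)$ and $M(z')\subseteq M(z)$. We use three facts.

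- **(F1)** If a stack vertex $z$ is a prefix of $u$, then $u\le z$, and $(u,q)\le z$ for every signal $(u,q)$.
- **(F2)** If $v\in S(z)$, then $\beta(v)\le z$.
- **(F3)** If $z$ is a stack vertex of sort $g$, every signal in $S(z)$ is $[C]$ for some $C=(q,u_a,u_b)$ such that $z$ is a prefix of $u_gq$.

(F1) is immediate. (F2) holds because $S(\beta(v))$ consists of $v$ and the blanks of its sort. For (F3), consider the link that puts the signal into $S(z)$. It is the push link of some $C$, or comes from a move out of $C$, or comes from a move into $C$, where $[C]$ is the signal. The word at its other end is $u_gq$, a prefix of $u_gq$, or $u_g$, respectively.

*Policies.* A set $\rho$ of links *serves* $z$ if for each $v\in S(z)$ it contains a link $\{v,z'\}$ with $z'\le z$. It is a *$g$-policy* if it serves the $g$-vertex of each of its links. We need three examples.

1. The set $\mathit{All}$ of all links serves every vertex, by (F2).

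2. Let $\pi_g$ consist of the push links whose stack vertex has sort $g$, and the links $\{v,\beta(v)\}$ for non-signals $v$ of sort $\bar g$. By (F1)–(F3), it serves all stack vertices of sort $g$. By (F2), it serves these blanks $\beta(v)$. So it is a $g$-policy.

3. Fix $s\in Q_g$, and call a signal $(u,q)$ *critical* if $\delta(q,s)$ is defined. Let $\pi_s$ consist of the links of moves reading $s$, and the links $\{v,\beta(v)\}$ for all noncritical vertices $v$ of sort $\bar g$. By (F2), only critical members of $S(z)$ need checking, and these blanks $\beta(v)$ have none.

   By (F3) and (F1), $\pi_s$ serves every stack vertex ending in $s$, since the configuration $C$ in (F3) can cut back to that word. Now let $z=(us,\delta(q,s))$ be the $g$-vertex of a move link in $\pi_s$. A signal in $S(z)$ comes from a move into or out of a configuration with signal $z$. In the first case the move reads $s$, so its link is in $\pi_s$. In the second case the signal is noncritical, by (†). So $\pi_s$ is a $g$-policy.

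*The model.* A *link world* is a tuple $w=(e,l,\rho_a,\rho_b)$. Here $e$ is a link, with vertices $w_a$ and $w_b$; the *level* $l$ is $0$ or $1$; and each $\rho_g$ is a $g$-policy serving $w_g$. If $l=1$, we require $e\in\rho_a\cap\rho_b$. For each letter, add a marker world, the only world where that letter holds. Markers see only themselves under $R_a$, $R_b$, and $R_c$.

Under $R_g$, a link world $w$ sees the markers of the letters in $M(w_g)$, and the link worlds $w'$ with the same $g$-policy and $w'_g\le w_g$.

For each link $e$, designate a level $0$ world on $e$ as its *twin*. If $e$ is a push link $\{[C],u_gq\}$, the twin has $\rho_g=\pi_q$. All remaining policies of twins are $\mathit{All}$. Under $R_c$, a link world sees itself, every twin, and, if its level is $1$, the marker of $m$. The other agents have universal relations. All these relations are preorders.

*Truth of the formulas.* At a link world, $G$ says that the level is $1$, and $K_g$ says that $w_g$ is a stack vertex. For $q\in Q_g$, the formula $\langle q\rangle$ says that $w_{\bar g}$ is a signal with state $q$.

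The $g$-successors of $w$ that satisfy $G$ have their links in $\rho_g$. Hence $\rho_g=\pi_g$ implies $\mathit{Push}_g$, and $\rho_g=\pi_s$ implies $\mathit{Read}_s$. The formula $\langle s\rangle\wedge K_g$ holds only on push links with state $s$, and $\langle q_f\rangle$ holds nowhere. So all twins satisfy $\Theta$, as do all markers and all worlds on blank links.

Let $e=\{\varepsilon_b,\beta(\varepsilon_b)\}$, and put
$$r=(e,0,\mathit{All},\mathit{All}),\qquad r'=(e,0,\mathit{All},\pi_b).$$
If $e_0$ is the push link of the initial configuration, then $(e_0,1,\pi_a,\mathit{All})$ is a $b$-successor of $r$ by (F1), and it witnesses $\varphi$. The world $r'$ satisfies $\mathit{Push}_b$. Each of its $b$-successors satisfying $G\wedge K_a$ lies on a blank link, and so satisfies $\Box_c\Theta$. Thus $r'\models\psi$.

*The bisimulation.* Let each $Z_x$ contain the identity. In addition, let $Z_g$ relate link worlds with the same level and the same $\bar g$-vertex, and let $Z_c$ relate link worlds on the same link.

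The pairs (level, $\bar g$-vertex) of the link worlds in $R_g(w)$ are exactly those in $\{0,1\}\times S(w_g)$. Indeed, a successor $w'$ has $w'_{\bar g}\in S(w'_g)\subseteq S(w_g)$. Conversely, $\rho_g$ supplies a suitable link for each $v\in S(w_g)$, which we can use at either level with $\bar g$-policy $\mathit{All}$. So link worlds with the same $g$-vertex match on $g$. Link worlds of the same level match on $c$, since a loop is answered by the twin on the same link.

Hence we have an alternating bisimulation, and $r,r'$ match on every agent. Lemma 2.3 rules out a separator. ∎

## 6 Discussion

The collapse results of [3] concern which alternating formulas are provable. Theorem 2.6 shows that introspection can also matter to what must be said between an alternating premise and an alternating conclusion. With three or more agents, the four logics of knowledge in the cube all behave differently. The problem is elementary for $\mathsf T$. It becomes non-primitive recursive when we add $\mathsf 4$, and undecidable when we add symmetry. When we add both, obtaining $\mathsf{S5}$, every provable instance has an alternating interpolant.

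Three questions remain. First, both lower bounds use a third agent, whose view stays fixed while the other two compute. We do not know whether either holds for two agents. Second, we have not determined the exact complexity of $\mathrm{AI}(\mathsf T)$ or $\mathrm{AI}(\mathsf{S4})$. Third, our reductions concern pairs of formulas. They do not settle whether one can decide if a single formula has an alternating equivalent in $\mathsf B$. For logics with counting, definability can be much easier than separation [8].

## References

[1] P. A. Abdulla and B. Jonsson (1996). Verifying programs with unreliable channels. *Information and Computation* 127, 91–101.

[2] P. Blackburn, M. de Rijke, and Y. Venema (2001). *Modal Logic*. Cambridge University Press.

[3] Y. Ding, W. H. Holliday, and C. Zhang (2019). When do introspection axioms matter for multi-agent epistemic reasoning? *TARK 2019*. arXiv:1907.09101.

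[4] D. Gabelaia, A. Kurucz, F. Wolter, and M. Zakharyaschev (2006). Non-primitive recursive decidability of products of modal logics with expanding domains. *Annals of Pure and Applied Logic* 142, 245–268.

[5] J. Hales, T. French, and R. Davies (2012). Refinement quantified logics of knowledge and belief for multiple agents. *Advances in Modal Logic* 9, 317–338.

[6] G. Higman (1952). Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 326–336.

[7] J. C. Jung and F. Wolter (2021). Living without Beth and Craig: Definitions and interpolants in the guarded and two-variable fragments. *LICS 2021*.

[8] L. Kuijer, T. Tan, F. Wolter, and M. Zakharyaschev (2025). Separation and definability in fragments of two-variable first-order logic with counting. arXiv:2504.20491.

[9] A. Kurucz, F. Wolter, and M. Zakharyaschev (2025). From interpolating formulas to separating languages and back again. arXiv:2508.12805.

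[10] G. Lakemeyer and Y. Lespérance (2012). Efficient reasoning in multiagent epistemic logics. *ECAI 2012*, 498–503.

[11] M. Marx and Y. Venema (1997). *Multi-Dimensional Modal Logic*. Kluwer.

[12] J. Millar, N. J. A. Sloane, and N. E. Young (1996). A new operation on sequences: The boustrophedon transform. *Journal of Combinatorial Theory A* 76, 44–54.

[13] M. O. Rabin (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society* 141, 1–35.

[14] Ph. Schnoebelen (2002). Verifying lossy channel systems has nonprimitive recursive complexity. *Information Processing Letters* 83, 251–261.

[15] F. Wolter and M. Zakharyaschev (2024). Interpolant existence is undecidable for two-variable first-order logic with two equivalence relations. arXiv:2404.02683.

## A The two machine problems

*Proof of Lemma 3.1.* Take a deterministic Turing machine that starts on a blank two-way infinite tape and moves left or right at each step. Besides $s$ and $h$, let $D$ contain all quadruples of a tape symbol, a *resting head*, a *passing head*, and a direction. Each head component is a state or the symbol $-$.

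Let $f(s,s)$ be a blank cell with the initial state as its resting head, no passing head, and direction right. Let $f(x,y)=h$ if either argument is $h$. In the remaining cases, let $\gamma$ and $q$ be the symbol and resting head of $y$, taken to be blank and $-$ if $y=s$. Let $d$ be the direction of $x$, or the opposite of the direction of $y$ if $x=s$. Use the first applicable clause:

1. If $q$ is the halting state, then $f(x,y)=h$.
2. If $x$ has a passing head $q'$, then $f(x,y)=(\gamma,q',-,d)$.
3. If the instruction for $(q,\gamma)$ writes $\gamma'$, enters $q'$, and moves in direction $d$, then $f(x,y)=(\gamma',-,q',d)$.
4. Otherwise $f(x,y)=(\gamma,q,-,d)$.

By induction, until $h$ appears, the entries $E(t,1),\dots,E(t,t)$ list an interval of the tape, in alternating directions, with exactly one resting head. Each row traverses the previous interval and appends one cell. So a passing head is always picked up within its own row. A row performs the next machine step if that step has the row's direction, and otherwise leaves the configuration unchanged. Hence at least one step is performed in every two rows, and $h$ occurs iff the machine halts. ∎

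*Proof of Lemma 5.1.* A *lossy channel system* is a finite nondeterministic automaton whose transitions append a specified message to a queue or remove a specified message from its front. Any message may be lost at any time. Reachability of a control state from the empty queue is not primitive recursive, even with a single queue [14].

*Flowcharts.* Consider finite flowcharts with two instructions for each stack. One pushes a symbol with a given tag. The other *seeks* a given set of tags: it cuts the stack back to any symbol with one of those tags, keeps that symbol, and branches on its tag.

Make each instruction on stack $g$ a state $q\in Q_g$. For a push, give $q$ the tag and define $\delta(q,s)$ only for $s=q$. For a seek, leave $q$ untagged and define $\delta(q,s)$ for the appropriately tagged $s\in Q_g$. On each flowchart edge, insert two or three fresh untagged pushes, so that the stacks alternate. Two states that are two moves apart are then distinct, and at least one is an inserted state, which reads only itself and is read by no other state. So (†) holds.

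*Macros.* The *content* of a stack is its sequence of message tags. Start by pushing a bottom tag on stack $a$ and then on stack $b$. We use four macros.

- *Put* a message: push $\#$, then push the message.
- *Take* a message: seek it, or seek any message and branch on it; then seek $\#$.
- *Clear*: seek the bottom tag.
- *Choose* among $n$ branches: push $n$ fresh tags, then seek any of them.

Each move appends a state and passes to a prefix. Thus every completed macro has its intended effect on the contents, up to loss of messages. If no unnecessary cuts are made, put and choose lose nothing, and take can remove any chosen occurrence of a message together with exactly the messages above it.

*The queue.* Store it as the content of stack $b$ from the top down, followed by the content of stack $a$ from the bottom up. Use choose for all nondeterministic decisions. To send, put the message on $a$. To receive, optionally *refill*, and then take the message from $b$. A refill clears $b$, repeatedly takes a message from $a$ and puts it on $b$, and finally clears $a$.

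A refill replaces the stored word by a subsequence. So every completed simulation of a transition is a legal transition of the channel system, with losses.

Conversely, we can follow any run of the channel system while keeping its queue a subsequence of the stored word. Sending preserves this invariant. To receive, take the first stored occurrence of the message. If $b$ contains none, first perform a refill that transfers all of $a$. Hence the target control state is reachable in the cutting machine iff it is reachable in the channel system. ∎
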